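\documentclass[a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\ve}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\phi}{\varphi}

\title{A short proof of the near-optimality and superiority of deep neural network learning over sparse parameter spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
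\maketitle

\begin{abstract}
Deep ReLU networks fitted by least squares are known to adapt to sparsity.
Hayakawa and Suzuki proved that, in Gaussian regression, they estimate bounded functions with weak $\ell^p$ wavelet coefficients at the rate $n^{-2\alpha/(2\alpha+1)}(\log n)^3$, where $\alpha=1/p-1/2$.
We give a short proof of this theorem in its full generality, assuming no oracle inequality, concentration inequality or entropy bound.
Its probabilistic part is one Gaussian integral followed by Jensen's inequality, and the approximating network is obtained by thresholding the coefficients once.
We also show that the accompanying lower bounds for linear estimators follow in a few lines from Bessel's inequality.
\end{abstract}

\section{Introduction}

One explanation for the success of deep learning is that a network can choose its basis functions after seeing the outputs, which a kernel method cannot do.
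\citet{HS}, hereafter HS, made this precise for targets with sparse wavelet expansions.
The aim of this paper is to prove their main theorem by a short argument that starts from the definitions.
This section is an informal overview, and the exact statement is Theorem \ref{thm:main}.

\subsection{Regression over sparse classes}

We estimate a function $f^\circ$ on $[0,1]^d$ from $n$ noisy values at random points, and we measure the error in squared $L^2$ distance.
In the class $\J^p_\psi$, the $i$-th largest wavelet coefficient of $f^\circ$ is $\mathrm{O}(i^{-1/p})$.
The class $\K^p_\Psi$ consists of finite sums of such functions composed with affine maps.
The main theorem of HS (Theorem 5.10; we use the numbering of the arXiv version) can be summarized as follows.
\begin{quote}
If the wavelets are well approximated by small networks, then least squares over sparse ReLU networks clipped at height $F$ has risk $\mathrm{O}(F^2n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^3)$, uniformly over the members of $\J^p_\psi$ or $\K^p_\Psi$ that are bounded by $F$.
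\end{quote}
HS complement it with lower bounds, which show when this rate is nearly optimal and when linear estimators miss it.

\subsection{Related work on risk bounds for neural networks}

Most of the original proof is spent on an oracle inequality of \citet{SH}, reproved in Appendix B.1 of HS.
That argument has two stages.
The first compares the empirical and population norms, using an independent copy of the design, a normalized maximum, Bernstein's inequality and two tail integrals.
The second controls the noise by a self-normalized Gaussian maximum.
Recent analyses also rest on a separately established inequality of this kind \citep{OB,Nagler,LSYZ}.

We take instead the exponential-moment route of \citet{BC} and \citet{Zhang06}, applied to the population excess risk minus a multiple of the empirical one, as in \citet[Chapter 11]{GKKW}.
The closest formulation we know is the moment condition $(C_5)$ of \citet{BGS}.
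For unbounded losses they verify it through a Bernstein condition, moment estimates and Bernstein's lemma, and they integrate a tail bound to reach the expected risk.
\citet{GM} give another general theory.
In the present model the moment condition is a one-line computation, so none of this theory is needed.

The deterministic devices are classical as well.
Thresholding of weak $\ell^p$ sequences is treated in \citet{Donoho} and \citet{DeVore}.
Summing affine copies of a subnetwork is the method of \citet{BGKP}, and rounding the weights is the usual way to cover a network class \citep{SH,OB}.

For linear estimators, HS and later work such as \citet{SA} combine a convex hull theorem with the technique of \citet{ZWZ}.
That technique finds a cell on which the variance is small and bounds the number of design points in it.
We look for a direction of small variance instead.
The averaging over orthonormal functions that finds it is used for dimension lower bounds by \citet{Barron}; see also \citet{Hsu}.

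\subsection{Contribution of this paper}

We keep the usual division of the risk into approximation and complexity.
Our contribution is to remove most of the work on either side of it.
\begin{itemize}
\item Integrating out the noise first leaves the exponential of a bounded nonpositive quantity, which is dominated by a linear function. This handles the noise and the design together and replaces both stages described above (Lemma \ref{lem:risk}).
\item A single threshold controls the number of retained wavelets, their scales and the error (Lemma \ref{lem:threshold}). The separate truncation in scale and its error term disappear.
\item One inequality gives the lower bounds for linear estimators on both step functions and wavelet classes (Theorem \ref{thm:linear}). It uses no Besov embedding, closure argument or Chernoff bound.
\end{itemize}

Section \ref{sec:general} bounds the risk of least squares, and Section \ref{sec:linear} treats linear estimators.
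Section \ref{sec:sparse} introduces the sparse classes.
Section \ref{sec:deep} proves the main theorem, and Section \ref{sec:summary} concludes.
The proof of the main theorem uses only Lemmas \ref{lem:risk}, \ref{lem:threshold}, \ref{lem:net} and \ref{lem:sum}, and it is independent of the lower bounds.
The appendix shows that two possible readings of a hypothesis of HS are equivalent.

\subsection{Notation}
\begin{itemize}
\item We put $I=[0,1]^d$ and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$. Elements of $L^2(I)$ are extended by zero to $\R^d$.
\item For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry.
\item Constants implicit in $\lesssim$, $\gtrsim$ and $\mathrm{O}(\cdot)$ depend only on $d$ and on the numerical constants defining the target class and the class $\AP$. In lower bounds they may also depend on the noise level $\sigma$.
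\end{itemize}

\section{General theory of least squares estimation}\label{sec:general}

\subsection{General settings}

The data are
\[
Y_i=f^\circ(X_i)+\xi_i,\qquad i=1,\ldots,n,
\]
where the $X_i$ are uniform on $I$, the $\xi_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent.
As in HS, estimators are assumed measurable.

\begin{dfn}
The \emph{risk} of an estimator is $R(\hat f,f^\circ):=\E\|\hat f-f^\circ\|^2$.
An \emph{empirical risk minimizer} over $\F$ minimizes $\sum_i(Y_i-f(X_i))^2$ over $f\in\F$.
A finite set $\G\subset\F$ is a \emph{$\delta$-net} if each $f\in\F$ satisfies $\sup_I|f-g|\le\delta$ for some $g\in\G$.
\end{dfn}

\subsection{Relationship between complexity and risk}

The following lemma contains all the probability needed for the main theorem.

\begin{lem}\label{lem:risk}
Suppose that $f^\circ$ and all members of $\F$ are bounded in absolute value by $F\ge\sigma$, and let $\G$ be a $\delta$-net of $\F$.
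Then an empirical risk minimizer $\hat f$ over $\F$ satisfies
\[
R(\hat f,f^\circ)\le4\inf_{f\in\F}\|f-f^\circ\|^2+\frac{16F^2\log|\G|}{n}+28F\delta .
\]
\end{lem}

\begin{proof}
For $f\in\F$, write $h=f-f^\circ$ and $h_i=h(X_i)$, and put
\[
Q(f):=\frac1n\sum_{i=1}^n(h_i^2-2\xi_ih_i),\qquad \Delta(f):=\|h\|^2-4Q(f).
\]
Since $\hat f$ minimizes $Q$, we have $\E Q(\hat f)\le\E Q(f)=\|f-f^\circ\|^2$ for every $f\in\F$.
As $R(\hat f,f^\circ)=4\E Q(\hat f)+\E\Delta(\hat f)$, it remains to bound $\E\Delta(\hat f)$.

Fix $f$. Using $\sigma\le F$, $|h_i|\le2F$ and $e^{-u}\le1-u/2$ on $[0,1]$, we get
\[
\E\left[\exp\left(\frac{2\xi_ih_i-h_i^2}{4F^2}\right)\,\middle|\,X_i\right]
=\exp\left(\frac{\sigma^2h_i^2}{8F^4}-\frac{h_i^2}{4F^2}\right)
\le\exp\left(-\frac{h_i^2}{8F^2}\right)\le1-\frac{h_i^2}{16F^2}.
\]
The right-hand side has mean at most $\exp(-\|h\|^2/(16F^2))$.
Multiplying over $i$ gives $\E e^{n\Delta(f)/(16F^2)}\le1$, so by Jensen's inequality
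\[
\E\max_{g\in\G}\Delta(g)\le\frac{16F^2}{n}\log\E\sum_{g\in\G}e^{n\Delta(g)/(16F^2)}\le\frac{16F^2\log|\G|}{n}.
\]
Finally, moving from $f$ to a nearest element of $\G$ changes $h$ by at most $\delta$ and $h^2$ by at most $4F\delta$.
Hence $\Delta(\hat f)\le\max_{\G}\Delta+20F\delta+\frac{8\delta}{n}\sum_i|\xi_i|$, and $\E|\xi_i|\le F$ finishes the proof.
\end{proof}

\section{Lower bounds for linear estimators}\label{sec:linear}

\subsection{Linear estimators and orthonormal families}

\begin{dfn}
An estimator is \emph{linear} if $\hat f=\sum_{i=1}^nY_i\phi_i$, where the functions $\phi_i$ depend only on $X_1,\ldots,X_n$ and $\E\|\phi_i\|^2<\infty$.
\end{dfn}

Such an estimator has small variance in one of any $m$ orthogonal directions.
In that direction it responds only weakly to the signal.

\begin{thm}\label{thm:linear}
Let $e_1,\ldots,e_m\in L^2(I)$ be orthonormal and let $a>0$.
If $\F^\circ\subset L^2(I)$ contains $0$ and its convex hull contains $ae_1,\ldots,ae_m$, then every linear estimator satisfies
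\[
R^*:=\sup_{f^\circ\in\F^\circ}R(\hat f,f^\circ)\ge\frac14\min\left\{a^2,\frac{m\sigma^2}{n}\right\}.
\]
\end{thm}

\begin{proof}
Put $u_{ij}=\langle\phi_i,e_j\rangle$.
The risk at $f^\circ=0$ is $\sigma^2\E\sum_i\|\phi_i\|^2$, so Bessel's inequality gives a $j$ with $\E\sum_iu_{ij}^2\le R^*/(m\sigma^2)$.
The bias
\[
\E\langle f^\circ-\hat f,e_j\rangle=\langle f^\circ,e_j\rangle-\E\sum_if^\circ(X_i)u_{ij}
\]
is at most $\sqrt{R^*}$ on $\F^\circ$.
It is linear in $f^\circ$, so the same bound holds at $ae_j$.
By the Cauchy--Schwarz inequality and $\E\sum_ie_j(X_i)^2=n$,
\[
1\le\frac{\sqrt{R^*}}{a}+\E\sum_ie_j(X_i)u_{ij}\le\frac{\sqrt{R^*}}{a}+\sqrt{\frac{nR^*}{m\sigma^2}} .
\]
One of the last two terms is therefore at least $1/2$.
\end{proof}

\subsection{Functions with finitely many jumps}

Let $d=1$, and let $J_k(C)$ consist of the functions $a_0+\sum_{i=1}^ka_i1_{[t_i,1]}$ with $t_i\in(0,1]$, $|a_0|\le C$ and $\sum_{i\ge1}|a_i|\le C$.
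We recover Corollary 3.10 of HS.

\begin{cor}\label{cor:jump}
For all $k,n\ge1$, the worst-case risk of a linear estimator over $J_k(C)$ is at least $\frac14\min\{C^2/8,\sigma^2\}\,n^{-1/2}$.
\end{cor}

\begin{proof}
Take $m=\lceil\sqrt n\rceil$, $e_j=\sqrt m\,1_{[(j-1)/m,j/m)}$ and $a=C/(2\sqrt m)$.
Then $ae_j$ is the midpoint of $C1_{[(j-1)/m,1]}$ and $-C1_{[j/m,1]}$, both of which lie in $J_k(C)$.
\end{proof}

\section{Sparse target classes}\label{sec:sparse}

\subsection{Wavelet expansions with weak $\ell^p$ coefficients}

We recall the classes of HS.
Fix $0<p<2$, constants $C_1,C_2,C_3,\beta>0$ and an integer $n_s\ge1$, and put $\alpha=1/p-1/2$.

\begin{dfn}
For $\psi\in L^2(I)$ and $k,\ell\in\Z^d$ with $k_i\ge0$ and $0\le\ell_i<2^{k_i}$, let
\[
\psi_{k,\ell}(x):=(\det\Lambda_k)^{1/2}\,\psi(\Lambda_kx-\ell),\qquad\Lambda_k:=\mathrm{diag}(2^{k_1},\ldots,2^{k_d}).
\]
We call $\psi$ an \emph{orthonormal wavelet} if these functions are orthonormal.
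This includes the tensor product wavelets of HS.
\end{dfn}

\begin{dfn}
For an orthonormal wavelet $\psi$, the class $\J^p_\psi$ consists of the sums $\sum a_{k,\ell}\psi_{k,\ell}$ such that
\begin{equation}\label{eq:J}
|a|_{(i)}\le C_1i^{-1/p}\quad(i=1,2,\ldots),\qquad
\sum_{\|k\|_\infty\ge r}\sum_\ell a_{k,\ell}^2\le C_22^{-\beta r}\quad(r=0,1,\ldots),
\end{equation}
where $|a|_{(i)}$ is the $i$-th largest of the $|a_{k,\ell}|$.
For a set $\Psi$ of orthonormal wavelets, $\K^p_\Psi$ consists of the functions
\begin{equation}\label{eq:K}
\sum_{j=1}^{n_s}f_j(A_j\cdot-b_j),\qquad f_j\in\J^p_{\psi_j},\quad\psi_j\in\Psi,\quad|\det A_j|^{-1},\ \|A_j\|_\infty,\ \|b_j\|_\infty\le C_3 .
\end{equation}
\end{dfn}

Note that $\J^p_\psi\subset\K^p_\Psi$ whenever $\psi\in\Psi$ and $C_3\ge1$.

\subsection{Approximation by thresholding}

A large coefficient cannot occur at a very fine scale, so it is enough to select coefficients by size.

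\begin{lem}\label{lem:threshold}
Let $f=\sum a_{k,\ell}\psi_{k,\ell}\in\J^p_\psi$, let $N\ge1$ be an integer, and let $f^*$ be the sum of the terms with $|a_{k,\ell}|>C_1N^{-1/p}$.
Then $f^*$ has fewer than $N$ terms, each of them satisfies $\|\Lambda_k\|_\infty\lesssim N^{2/(p\beta)}$, and $\|f-f^*\|\lesssim N^{-\alpha}$.
\end{lem}

\begin{proof}
The first condition in \eqref{eq:J} gives the count.
For a retained term, the second gives $C_1^2N^{-2/p}<a_{k,\ell}^2\le C_2\|\Lambda_k\|_\infty^{-\beta}$.
By orthonormality,
\[
\|f-f^*\|^2\le C_1^2\sum_{i\ge1}\max\{i,N\}^{-2/p}\le C_1^2\left(1+\frac1{2\alpha}\right)N^{-2\alpha}.\qedhere
\]
\end{proof}

\subsection{Lower bounds on $\J^p_\psi$}

For comparison with the main theorem, we record two lower bounds that come from a single scale.
They correspond to Theorems 4.15 and 4.8 of HS.
The second is Assouad's standard argument \citep[Chapter 2]{Tsybakov}.

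\begin{thm}\label{thm:lower}
Over $\J^p_\psi$, every linear estimator has worst-case risk $\gtrsim n^{-\frac{\beta}{\beta+d}}$.
If $\beta\le2\alpha d$, then every estimator has worst-case risk $\gtrsim n^{-\frac{2\alpha}{2\alpha+1}}$.
\end{thm}

\begin{proof}
Let $e_1,\ldots,e_m$ be the $m=2^{rd}$ wavelets with $k=(r,\ldots,r)$, and put $c=\min\{C_1,\sqrt{C_2},\sigma/2\}$.
For the first claim, apply Theorem \ref{thm:linear} with $a=c2^{-\beta r/2}$ and the largest $r$ such that $2^{r(\beta+d)}\le n$.

For the second, take $a=cn^{-1/2}$ and the largest $r$ such that $m\le n^{p/2}$.
Then $am^{1/p}\le C_1$ and $ma^2\le C_2m^{-2\alpha}\le C_22^{-\beta r}$, so all the sums $\sum_j\pm ae_j$ lie in $\J^p_\psi$.
If two of them differ only in the $j$-th sign, the corresponding laws of the data have Kullback--Leibler divergence $\mathrm{KL}=2na^2/\sigma^2\le1/2$.
By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}/2}\le1/2$.
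Since $(t-a)^2+(t+a)^2\ge2a^2$, the two mean squared errors of $\langle\hat f,e_j\rangle$ add up to at least $a^2$.
Averaging over signs and summing over $j$ bounds the worst-case risk below by $ma^2/2\gtrsim n^{p/2-1}=n^{-\frac{2\alpha}{2\alpha+1}}$.
\end{proof}

\begin{rem}\label{rem:bounded}
The $e_j$ have essentially disjoint supports, so the test functions are bounded by $a\sqrt m\|\psi\|_{L^\infty}$.
For bounded $\psi$ and $F\ge C_1\|\psi\|_{L^\infty}$, the second bound thus remains valid under the constraint $\|f^\circ\|_{L^\infty}\le F$.
So does the first if $\beta\ge d$.
\end{rem}

\section{Learning ability of sparse ReLU networks}\label{sec:deep}

\subsection{Formulation of the network classes}

\begin{dfn}
Let $\rho(t)=\max\{t,0\}$ act coordinatewise.
For positive integers $L,S,D$ with $D\ge d$, and for $B\ge1$, the class $\N(L,S,D,B)$ consists of the functions
\[
W_{L+1}\circ\rho(W_L\cdot-v_L)\circ\cdots\circ\rho(W_1\cdot-v_1):\ \R^d\to\R
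\]
with hidden layers of width $D$, such that the entries of all the $W_j$ and $v_j$ lie in $[-B,B]$ and at most $S$ of them are nonzero.
Clipping these functions to $[-F,F]$ gives the class $\N_F(L,S,D,B)$.
\end{dfn}

\begin{dfn}\label{dfn:ap}
A function $\phi\in L^2(I)$ belongs to $\AP(C_1',C_2')$ if, for each $0<\ve<1/2$, there is a $g\in\N(L,S,D,B)$ with
\[
\|g-\phi\|_{L^2(\R^d)}\le\ve,\qquad L,S,D\le C_1'\log(1/\ve),\qquad B\le C_2'/\ve .
\]
\end{dfn}

\begin{rem}
HS do not display the domain of this norm, and their changes of variables use $\R^d$.
Measuring the error only on $I$ gives the same condition up to the constants (Lemma \ref{lem:cutoff}), so our results hold under either reading.
Also, $d\le D\le C_1'$ at $\ve=1/e$, so any dependence on $d$ can be absorbed into dependence on $C_1'$.
\end{rem}

\subsection{Complexity and approximation ability}

Width and weight size enter the complexity only through a logarithm, so crude bounds suffice.

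\begin{lem}\label{lem:net}
For $0<\delta\le1$, the class $\N_F(L,S,D,B)$ has a $\delta$-net with at most $(K^{2L+4}/\delta)^S$ elements, where $K=3BD$.
\end{lem}

\begin{proof}
Round every parameter toward zero to a multiple of $\eta=\delta K^{-L-1}$.
Let $z_j$ and $z_j'$ be the outputs of layer $j$ before and after rounding, with $z_0=z_0'\in I$.
By induction, $\|z_j\|_\infty\le K^j$ and $\|z_j-z_j'\|_\infty\le K^j\eta$, because
\[
\|z_{j+1}\|_\infty\le BD\|z_j\|_\infty+B,\qquad
\|z_{j+1}-z_{j+1}'\|_\infty\le BD\|z_j-z_j'\|_\infty+\eta D\|z_j\|_\infty+\eta .
\]
So the output moves by at most $\delta$, also after clipping.
A rounded network is specified by a list of $S$ pairs of a position and a value.
There are at most $2D^2(L+1)\le K^{L+2}$ positions and at most $3B/\eta\le K^{L+2}/\delta$ values.
\end{proof}

\begin{lem}\label{lem:sum}
Let $f=\sum_{i=1}^mc_i\phi_i(A_i\cdot-b_i)$, where $\phi_i\in\AP(C_1',C_2')$, the $A_i$ are invertible, and $|c_i|,\|A_i\|_\infty,\|b_i\|_\infty\le M$ with $M\ge1$.
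For $0<\ve<1/2$ and $q=\lceil C_1'\log(1/\ve)\rceil$, there is a network
\[
g\in\N\bigl(q+1,\ (d+5)qm,\ 2qm,\ (d+1)C_2'M/\ve\bigr)
\quad\text{with}\quad
\|g-f\|\le\ve\sum_{i=1}^m|c_i||\det A_i|^{-1/2}.
\]
\end{lem}

\begin{proof}
Replace each $\phi_i$ by its network from Definition \ref{dfn:ap}.
The error bound follows by a change of variables.
Absorb $A_i,b_i$ into the first layer, which has at most $(d+1)q$ entries, and absorb $c_i$ into the last.
Extend each network to depth $q+1$ by carrying its output $y$ forward as $(\rho(y),\rho(-y))$, at a cost of at most $3q$ parameters.
Then place the $m$ networks side by side and add their outputs.
\end{proof}

\subsection{Generalization ability over $\J^p_\psi$ and $\K^p_\Psi$}

\begin{thm}[{\citealp[Theorem 5.10]{HS}}]\label{thm:main}
Let $\Psi\subset\AP(C_1',C_2')$ be any set of orthonormal wavelets.
For each $n\ge2$ there are
\[
L\lesssim\log n,\qquad S,D\lesssim n^{\frac1{2\alpha+1}}\log n,\qquad B=n^{\mathrm{O}(1)}
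\]
such that, for every $F\ge\max\{1,\sigma\}$, an empirical risk minimizer $\hat f$ over $\N_F(L,S,D,B)$ satisfies
\[
\sup_{f^\circ\in\K^p_\Psi,\ \|f^\circ\|_{L^\infty}\le F}R(\hat f,f^\circ)\lesssim F^2n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^3 .
\]
In particular, taking $n_s=C_3=1$, the same holds for $\J^p_\psi$ with $\psi\in\AP(C_1',C_2')$.
\end{thm}

\begin{proof}
Let $1\le N\le n$ be an integer.
Write $f^\circ$ as in \eqref{eq:K}, apply Lemma \ref{lem:threshold} to each $f_j$, and put $f^*=\sum_jf_j^*(A_j\cdot-b_j)$.
Since $|\det A_j|^{-1}\le C_3$, we have $\|f^*-f^\circ\|\lesssim N^{-\alpha}$.
The function $f^*$ is a sum of at most $n_sN$ terms $c\,\psi_j(A\cdot-b)$, where
\[
c=a_{k,\ell}(\det\Lambda_k)^{1/2},\qquad A=\Lambda_kA_j,\qquad b=\Lambda_kb_j+\ell .
\]
By the same lemma, all entries of $c,A,b$ are bounded by some $M=n^{\mathrm{O}(1)}$.
Moreover, $|c||\det A|^{-1/2}\le C_1\sqrt{C_3}$.
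Lemma \ref{lem:sum} with $m=n_sN$ and $\ve=n^{-2}$ therefore gives a network $g$ with $\|g-f^*\|\lesssim1/n$.
It lies in a class, independent of $f^\circ$, with $L\lesssim\log n$, $S,D\lesssim N\log n$ and $B=n^{\mathrm{O}(1)}$.

Clipping $g$ does not increase its distance to $f^\circ$.
By Lemma \ref{lem:net}, the clipped class has a $1/n$-net $\G$ with $\log|\G|\lesssim N(\log n)^3$.
Lemma \ref{lem:risk} now yields
\begin{equation}\label{eq:final}
R(\hat f,f^\circ)\lesssim N^{-2\alpha}+\frac{F^2N(\log n)^3}{n},
\end{equation}
and we take $N=\lceil n^{1/(2\alpha+1)}\rceil$.
\end{proof}

\begin{rem}
For $n\ge3$, the choice $N=\lceil(n/(\log n)^3)^{1/(2\alpha+1)}\rceil$ in \eqref{eq:final} lowers the exponent of the logarithm from $3$ to $6\alpha/(2\alpha+1)$.
\end{rem}

\begin{rem}
One may take $B=n$, so that all the network sizes in Remark 5.11 of HS are met as well.
This is the familiar exchange of weight size for depth \citep[see, e.g.,][]{OB}.
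If $B\le n^s$ with $s$ a positive integer, replace $W_j,v_j$ in $g$ by $n^{-s}W_j,n^{-sj}v_j$.
All parameters are then at most $1$ in absolute value, and the output is $y=n^{-s(L+1)}g$.
Pass $(\rho(y),\rho(-y))$ through $s(L+1)$ further layers that each multiply by $n$.
This recovers $g$ with $L,S,D$ of the same order, and the rest of the proof is unchanged.
\end{rem}

\begin{rem}\label{rem:extreme}
The extreme class $\mathcal{I}^0_\Phi$ of HS, with $\Phi\subset\AP(C_1',C_2')$, consists of sums as in Lemma \ref{lem:sum} with $m$, $M$ and $|\det A_i|^{-1}$ bounded by constants.
The proof above with $f^*=f^\circ$ gives risk $\lesssim F^2(\log n)^3/n$, the rate of their Theorem 5.6.
This applies to $J_k(C)$, whose members are combinations of $k+1$ translates of $1_{[0,1]}$.
Indeed, the trapezoid $\ve^{-2}\{\rho(x)-\rho(x-\ve^2)-\rho(x-1+\ve^2)+\rho(x-1)\}$, with the factor $\ve^{-2}$ split between its two weight matrices, shows that $1_{[0,1]}$ satisfies Definition \ref{dfn:ap}.
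\end{rem}

\section{Summary and discussion}\label{sec:summary}

\subsection{Summary}

We have derived the main theorem of HS from a Gaussian integral, a threshold and a count of rounded networks.
For a bounded wavelet in $\AP$, large $F$ and $d\le\beta<2\alpha d$, Theorem \ref{thm:lower} and Remark \ref{rem:bounded} show that its rate is optimal up to logarithms and polynomially faster than that of any linear estimator.
On step functions, Remark \ref{rem:extreme} and Corollary \ref{cor:jump} give the gap between $(\log n)^3/n$ and $n^{-1/2}$.

\subsection{Discussion}

The upper bound uses the noise only through $\E[e^{t\xi_i}\mid X_i]\le e^{\sigma^2t^2/2}$ for all real $t$, so it extends to conditionally sub-Gaussian noise.
It uses the tail condition in \eqref{eq:J} for one coefficient at a time, so $a_{k,\ell}^2\le C_22^{-\beta\|k\|_\infty}$ would suffice.
Like the original theorem, it concerns bounded targets and a global minimizer of the empirical risk, and it does not address how that minimizer is computed.

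\appendix

\section{Mathematical supplement: the domain of approximation}

The following lemma is needed only if the error in Definition \ref{dfn:ap} is measured on $I$, in which case the original proof needs such a step as well.
Similar cutoffs appear in \citet{PV}.

\begin{lem}\label{lem:cutoff}
If $\phi$ satisfies Definition \ref{dfn:ap} with $L^2(I)$ in place of $L^2(\R^d)$, then $\phi\in\AP(C_1'',C_2'')$ for constants depending only on $C_1'$, $C_2'$ and $d$.
\end{lem}

\begin{proof}
Take $g\in\N(L,S,D,B)$ with $\|g-\phi\|\le\ve/2$, $L,S,D\lesssim\log(1/\ve)$ and $B\lesssim1/\ve$.
Let $u(x)=\sum_{i=1}^d\{\rho(-x_i)+\rho(x_i-1)\}$ be the $\ell^1$ distance from $x$ to $I$, and put $H=(3BD)^{L+1}$.
The first recursion in the proof of Lemma \ref{lem:net} gives $|g(x)|\le H\max\{1,\|x\|_\infty\}\le H(1+u(x))$ on $\R^d$.
For $\eta=3^{-d}\ve^2/(4H^2)$ and any $t\ge H(1+1/\eta)$, define
\[
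\tilde g:=\rho(g-tu)-\rho(-g-tu).
\]
Then $\tilde g=g$ on $I$, and $|\tilde g|=\rho(|g|-tu)\le H\rho(1-u/\eta)$ everywhere.
Hence
\[
\int_{\R^d\setminus I}\tilde g^2\le H^2\{(1+2\eta)^d-1\}\le3^dH^2\eta=\ve^2/4,
\]
and so $\|\tilde g-\phi\|_{L^2(\R^d)}\le\ve$.

Since $\log(H/\eta)\lesssim(\log(1/\ve))^2$, we may take $t=\ve^{-s}$ with a positive integer $s\lesssim\log(1/\ve)$.
Then $tu$ is computed by $2d$ neurons followed by a chain of $s$ neurons with weights $1/\ve$.
Run this network beside $g$, equalize the depths as in the proof of Lemma \ref{lem:sum}, and add one layer to form $\tilde g$.
The depth, width and number of nonzero parameters are $\lesssim\log(1/\ve)$, and the parameters are $\lesssim1/\ve$ in absolute value.
\end{proof}

\end{document}
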